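# How Many Objects Can a Deformable Template Prior Count?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the model of Grenander and Miller a scene consists of a random number of objects, each bounded by a Gaussian deformation of a circle. We ask whether the posterior finds this number as the resolution increases. We use continuum outlines of smoothness α > 1, required to be simple, disjoint and inside the window, and pixels that record covered area plus Gaussian noise. For 1 < α < 2, which includes the Markov prior, there is a ceiling K depending only on the outline prior and the noise level: for every scene with smooth boundaries, the posterior probability of more than K objects tends to 0. The model is correctly specified and the occupied region is recovered in area, so surplus objects are joined by threads too thin to see. The threshold is sharp, since for α > 2 there is no ceiling. With a white noise likelihood we obtain the ceiling for α < 3/2, and at α = 3/2 for sufficiently shrunken scenes. The best value of K is not determined.

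*Keywords*: DEFORMABLE TEMPLATES; MODEL ORDER; POSTERIOR INCONSISTENCY; SELF-AVOIDING GAUSSIAN CURVES

## 1. COUNTING BY DEFORMATION

A model built from objects can answer questions that a model built from pixels cannot even pose. The simplest of these is how many objects there are. Grenander and Miller (1994) made this number part of the configuration, and designed a jump–diffusion process to sample it together with the shapes.

They also reported that neighbouring mitochondria were often fused in their reconstructions, and proposed a further move to cut them apart. A better move can help only if the posterior itself prefers the objects apart. We study whether it does.

### 1.1. *Specific Example: a Field of Discs*

Take a large number of discs, each an exact copy of the template, and place them far apart. Give the scales and rotations around each outline a Gaussian Markov prior, forbid self-intersections and overlaps, and use the correct pixel likelihood. As the pixels shrink, the posterior recovers the union of the discs up to vanishing area. Yet it reports at most K objects, where K was fixed before the number of discs was chosen.

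### 1.2. *The Mechanism*

The following heuristic explains the exponents. Let ε be the side of a pixel, and measure costs in log-probability.

Covering a unit distance in a parameter interval of length T costs T^{−2α}. Staying within δ of a prescribed path during that interval costs Tδ^{−1/α}. Displacing a boundary by δ < ε costs δ²/ε³ in likelihood. These three costs balance at

$$M=\varepsilon^{-3/(2\alpha+2)},$$

with T tending to 0. The visible boundary is thus traced by a vanishing part of the template, and a thread between two objects also costs order M.

The rest of the template has to go somewhere. It can be stored in a short hair, one pixel wide, at a cost of order

$$N=\varepsilon^{-1/\alpha}.$$

Each object has its own template to store. If α < 2 then N ≫ M, and threads are cheaper than objects. The main work is to show that numerous objects cannot hide their templates cheaply in some other way, for example along the true boundaries or against one another.

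### 1.3. *Paper Lay-out*

Section 2 gives the model and earlier work. Section 3 states the theorems and collects standard tools. Section 4 proves three geometric estimates, which Section 5 combines into proofs of the theorems. Section 6 discusses their scope.

## 2. PATTERN THEORETIC SETTING

### 2.1. *Outlines*

Let 𝕋 = ℝ/2πℤ, α > 1 and p = α + 1/2. Write ‖·‖_p for the norm of the L² Sobolev space H^p(𝕋; ℝ²). An *outline prior of order α* is a Gaussian measure μ on C¹(𝕋; ℝ²) whose mean lies in H^p and whose Cameron–Martin space is H^p, with an equivalent norm.

The principal example is the deformed circle of Grenander and Miller (1994), equation (12). In complex notation it is

$$X(t)=x_0+\int_0^t \{u(s)-iv(s)\}\,ie^{is}\,ds .$$

Here (u, v) is a stationary Gaussian process conditioned on closure of the curve, and x₀ is an independent non-degenerate Gaussian vector. The order is α if the spectral matrices of (u, v) have eigenvalues comparable with (1+|j|)^{1−2α} at frequency j. The cyclic Markov (Ornstein–Uhlenbeck) prior has α = 3/2. It is the continuum form of the prior used by Grenander *et al.* (1991).

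### 2.2. *Scenes and Data*

The window Ω is a closed square. A configuration (x₁, …, x_m) is *regular* if the x_i are C¹ embeddings into Ω and their closed Jordan domains are disjoint. Write A for the union of these domains. Thus we enforce exactly the constraints in remarks 1 and 3 of Grenander and Miller (1994).

Let (π_m) be any strictly positive probability distribution on the non-negative integers. Let ν be the restriction of Σ π_m μ^{⊗m} to the regular configurations. The prior is ν, normalized.

Cut Ω into square pixels of side ε, and let f_A(i) be the fraction of pixel i covered by A. The data model is

$$Y_i=f_A(i)+\sigma\xi_i, \tag{1}$$

with σ > 0 fixed and the ξ_i independent standard normal. The posterior is denoted by Π(·|Y).

A *smooth scene* S is a union of k ≥ 1 disjoint closed Jordan domains with C^∞ boundaries, lying in the interior of Ω. For 0 < r ≤ 1, S_r denotes its image under a homothety of ratio r centred in Ω. The data are generated from a fixed smooth scene. All limits are as ε → 0, and limits of posterior probabilities are in probability.

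### 2.3. *Related Work*

Object models with an unknown count were also developed by Baddeley and van Lieshout (1993) and Rue and Hurn (1999). The covariance structure of the deformed circle was analysed by Kent *et al.* (2000) and Hobolth *et al.* (2002).

The asymptotic theory known to us concerns the shape of a boundary. Li and Ghosal (2017) obtained nearly optimal contraction in area for one star-shaped region, and Syring and Martin (2020) treated a Gibbs posterior for that problem. Gu *et al.* (2014) studied priors on closed curves fitted to point clouds. These results do not address the number of objects.

For mixtures, the posterior on the number of components is consistent at almost every parameter of a correctly specified finite mixture (Nobile, 1994). Dirichlet process priors can produce superfluous clusters (Miller and Harrison, 2014), and misspecified components can drive the count to infinity (Cai *et al.*, 2021). The failure found here is in the opposite direction, under a correct likelihood and for every choice of π. As in Diaconis and Freedman (1986), it occurs on a set of truths of prior probability 0. Here that set contains all smooth scenes with sufficiently many components.

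We use the method of tests and prior mass of Ghosal *et al.* (2000), with the Gaussian sieves of van der Vaart and van Zanten (2008). The effect of a change of time scale on Gaussian prior mass was studied by van der Vaart and van Zanten (2007); in our setting the outline makes this change by itself. Self-avoiding loops of small area appear in physics as deflated vesicles (Leibler *et al.*, 1987).

## 3. THE POSTERIOR NUMBER OF OBJECTS

*Theorem 1.* Let μ have order 1 < α < 2, and let the data follow model (1). There is a finite K = K(μ, σ) such that, for every window, every π and every smooth scene S,

$$\Pi(m>K\mid Y)\to0 .$$

Also Π(|A△S| > a | Y) → 0 for every a > 0.

When k > K, therefore, some posterior object connects different components of S while occupying negligible area between them.

*Theorem 2.* Let μ have order α > 2, and let the data follow model (1). Fix any k distinct points in the interior of Ω. There is r₀ > 0 such that, if S consists of the discs of a fixed radius r < r₀ about these points, then Π(m ≥ k | Y) → 1. In particular there is no ceiling.

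The potential used by Grenander and Miller is an integral over the interiors of the objects. This form arises exactly from the white noise model

$$dY(z)=1_A(z)\,dz+\sigma\varepsilon\,dW(z), \tag{2}$$

whose pixel averages satisfy model (1).

*Theorem 3.* Let μ have order 1 < α ≤ 3/2, and let the data follow model (2). There is a finite K = K(μ, σ) with the following properties, for every window, every π and every smooth scene S.

(a) If α < 3/2, then Π(m > K | Y) → 0 under S.

(b) If α = 3/2, then Π(m > K | Y) → 0 under S_r for every sufficiently small fixed r.

Until Section 4.3, constants c and C depend only on μ and σ unless a subscript shows otherwise. How small ε must be may depend on everything that is fixed.

### 3.1. *Tests*

Let Z be the ν-integral of the likelihood ratio of A to the true scene S.

*Lemma 1.* Suppose that Z ≥ e^{−B} with probability tending to 1. Let 𝒞 be a set of configurations. Suppose that a test has type I error tending to 0, and type II error at most e^{−D} on 𝒞 outside a set of ν-measure O(e^{−D}). If D − B → ∞, then Π(𝒞|Y) → 0.

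*Proof.* By Fubini's theorem, the contribution of 𝒞 to Z, multiplied by the indicator of acceptance, has expectation O(e^{−D}). Apply Markov's inequality. □

Call pixel i *pure* if f_S(i) ∈ {0, 1}.

*Lemma 2.* Let 𝒰 be a family of sets of pure pixels, each of size at least n₀, and let θ > 0. Put β = exp(−θ²n₀/8σ²). There is a test with type I error at most |𝒰|β whose type II error is at most β whenever |f_A − f_S| has average at least θ on some U ∈ 𝒰.

*Proof.* On a pure pixel, (1 − 2f_S(i))(Y_i − f_S(i)) has mean |f_A(i) − f_S(i)|. Reject if its average over some U exceeds θ/2. □

### 3.2. *Gaussian Estimates*

For an integer L, put τ = 2π/L and I_j = [jτ, (j+1)τ], 0 ≤ j < L. The restrictions of an outline to these intervals are its *L-pieces*. The *midpoint* of a piece is its value at (j + 1/2)τ.

*Lemma 3.* Let X have law μ.

(a) Let I be an arc of 𝕋 and 0 < τ₁ ≤ τ ≤ 1/2. With probability at least

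$$\exp\{-C(\tau^{-1}+|I|\tau_1^{-1}+\log^2\tau_1)\},$$

the centred curve w = X − EX satisfies |w| ≤ τ^α and |w′| ≤ τ^{α−1} everywhere, and |w| ≤ τ₁^α on I.

(b) For τ ≤ 1/2 and R ≥ 1/τ, the set

$$\mathcal F(R,\tau)=\{h+w:\ \|h\|_p\le C\sqrt R,\ |w|\le\tau^\alpha,\ |w'|\le\tau^{\alpha-1}\}$$

has probability at least 1 − e^{−R}. It is covered by exp{C(√R/τ^α)^{1/p}} uniform balls of radius 2τ^α.

(c) Fix a smooth ψ vanishing outside (0, 1). With τ = 2π/L, put ψ_j(t) = τ^α ψ(t/τ − j). For all κ below a positive constant depending on μ and ψ, we have in law

$$X=X^\circ+\kappa\sum_j g_j\psi_j. \tag{3}$$

Here the g_j are independent standard normal vectors in ℝ². The curve X° is independent of them and follows an outline prior of order α, with constants uniform in L and κ.

*Proof.* For part (a), Anderson's inequality allows us to replace w by a constant multiple of a wavelet series g + Σ 2^{−lα} g_{lj} χ_{lj}. The χ_{lj} are sufficiently smooth, compactly supported periodic wavelets, normalized to have height of order 1. Indeed this series also has Cameron–Martin space H^p.

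Choose J with 2^{−J} ≍ τ₁. On the O(2^l|I| + 1) coefficients of level l whose wavelets meet I, impose

$$|g_{lj}|\le c\,2^{-(J-l)(\alpha+1)}\quad(l\le J),\qquad |g_{lj}|\le c\,2^{(l-J)(\alpha-1)/2}\quad(l>J).$$

Treat g as a coefficient of level 0. Summing geometric series gives |w| ≤ τ₁^α and |w′| ≤ τ₁^{α−1} on I. The negative log-probability of the constraints is O(2^J|I| + J²). Impose also the corresponding constraints for (𝕋, τ). Each coefficient then obeys the stricter of two bounds, so the costs at most add.

Part (b) follows from part (a), Borell's (1975) inequality, and the fact that the unit ball of H^p has uniform η-entropy O(η^{−1/p}) (Birman and Solomyak, 1967).

For part (c), disjointness of supports gives ‖Σ a_jψ_j‖_q² ≤ Cτ^{2(p−q)} Σ|a_j|² for integers 0 ≤ q ≤ ⌈p⌉. Hölder's inequality extends this to q = p. Hence, for small κ, the covariance of κΣ g_jψ_j is at most half that of X. The difference is the covariance of X°. □

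## 4. GEOMETRY OF THE DEFORMED TEMPLATES

### 4.1. *One Outline for a Whole Scene*

*Proposition 1.* Fix a smooth scene S, a ratio r ∈ (0, 1] and γ ∈ (1/p, 2). Put R = ε^{−γ} and δ = R^{−p}, so that δ ≪ ε. For small ε there is a set 𝓑 of regular single outlines with

$$-\log\mu(\mathcal B)\le CN+C_S\,r^{1/(2\alpha)}R .$$

For each of them, A△S_r is contained in the union of

(i) a set of area at most CNε², and

(ii) the δ-neighbourhood of a fixed finite family of smooth arcs of total length at most C_S r.

If S is connected, the outlines lie within distance o(1) of S_r.

*Proof.* We construct a curve, parameterize it, and take a tube around it.

*The curve.* Join the components of S into a tree by k − 1 disjoint smooth arcs in the interior of Ω. These *bridges* meet S only at their ends, and do so perpendicularly. Apply the homothety and thicken each bridge to width δ. At another boundary point attach a straight perpendicular *hair* of width ε and length ℓ = o(1), to be chosen.

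The result is a Jordan domain. Round each corner within distance ε/10, using a fixed smooth profile, and count the tip of the hair as a single corner. At a bridge this rounding only widens the mouth.

There are O_S(1) corners. They have length O(ε), and their jth arc length derivatives are O(ε^{1−j}). The rest of the boundary consists of the two straight sides of the hair and O_S(1) *long arcs*. The long arcs have length at most C_S r and jth derivatives at most C_S r^{1−j}. Their lengths stay bounded below as ε → 0.

*The parameterization.* Put

$$\tau=1/N,\qquad v_0=\tau^{\alpha-1}=N\varepsilon,\qquad T=(r/R)^{1/(2\alpha)}.$$

Then τ ≪ T ≪ 1 and v₀ → 0. Traverse the hair and corners at speed v₀. Traverse a long arc of length l in time T, at speed

$$v_0+(l-v_0T)\,T^{-1}\varphi(t/T),$$

where φ is a fixed smooth probability density supported in [1/3, 2/3]. Choose ℓ to make the total time 2π, so that ℓ ∼ πNε. Call the resulting curve h.

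Suppose that a function is supported on an interval of length u, and that its jth derivative is bounded by bu^{−j} for 0 ≤ j ≤ ⌈p⌉. By interpolation its H^{p−1} norm is O(bu^{1−α}). Apply this to h′, cut up by a smooth partition of unity.

The central part of each long arc has u ≍ T and b = C_S r/T, and contributes C_S rT^{−α}. Elsewhere the speed is v₀, and at time distance u from the nearest corner the jth derivative of h′ is O{v₀(τ+u)^{−j}}. A dyadic partition about each corner therefore contributes a geometric series with sum O(v₀τ^{1−α}) = O(1). Consequently, for small ε,

$$\|h-EX\|_p^2\le C_S\,r^2T^{-2\alpha}=C_S\,rR. \tag{4}$$

*The tube.* Let I be the arc of times at which h is not on the sides or tip of the hair. Then |I| ≤ C_S T. Let 𝓑 consist of the curves h + w with |w| ≤ cε and |w′| ≤ cv₀ everywhere, and |w| ≤ cδ on I.

For a small absolute constant c these curves are embeddings. Indeed, when ε is small, any two times s and t fall into one of three cases.

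(a) They bound an interval on which the direction of h′ varies by at most π/4. Since |w′| ≤ c|h′|, the curve h + w is strictly monotone there in the direction h′(s).

(b) They lie on opposite sides of a bridge or of its mouth. Then both are in I, and |h(s) − h(t)| ≥ δ/2.

(c) The distance |h(s) − h(t)| is at least an absolute multiple of ε.

The homotopy from h to h + w changes winding numbers only inside the tube. This gives the assertions about location. The set in (i) is the ε-neighbourhood of the hair and corners, and the arcs in (ii) are ∂S_r and the bridges.

Finally, the Cameron–Martin formula bounds μ(𝓑) below by exp(−C‖h − EX‖_p²) times the centred probability of the symmetric set 𝓑 − h. Use inequality (4) and lemma 3(a), with time scales proportional to τ and δ^{1/α}. Since Tδ^{−1/α} = r^{1/(2α)}R, the bound follows. □

Take R = M. The neighbourhood in (ii) meets at most C_S r/ε pixels and covers a fraction O_S(δ/ε) of each. Since δ²/ε³ = M, on 𝓑 we have

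$$\sum_i\{f_A(i)-f_{S_r}(i)\}^2\le\Delta:=CN+C_S\,rM .$$

By Jensen's inequality on 𝓑, log Z is at least log{π₁μ(𝓑)} − Δ/2σ² plus a centred normal variable of variance at most Δ/σ². Thus, with probability tending to 1 under S_r,

$$-\log Z\le C_0N+C_S\,r^{1/(2\alpha)}M,\qquad C_0=C_0(\mu,\sigma). \tag{5}$$

The scene does not enter the first term.

### 4.2. *Numerous Outlines Cannot Hide*

The next lemma says that a random arc is unlikely to miss an obstacle narrowly. It needs no regularity of the obstacle, only a bound on its number of components.

*Lemma 4.* Let Γ_s = {(a(t), b(t) + sω(t)) : t ∈ I}, s ∈ ℝ, where I is a compact interval and a, b and ω are continuous. Assume that a is strictly monotone, and that ω is positive inside I and zero at its ends. Let E be a union of at most m ≥ 1 connected sets, and let g be standard normal. Then

$$P\{\Gamma_g\cap E=\varnothing,\ \text{but }\Gamma_s\cap E\ne\varnothing\text{ for some }|s-g|\le\eta\}\le2m\eta .$$

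*Proof.* Let F = {s : Γ_s ∩ E = ∅}. For s < s′ in F, the union Γ_s ∪ Γ_{s′} is a Jordan curve missing E. If an intermediate arc meets E, then one of the connected sets lies entirely in the lens enclosed by this curve.

Disjoint parameter intervals give disjoint open lenses, so F has at most m + 1 components. The points of F within η of its complement therefore have total length at most 2(m+1)η. The normal density is at most (2π)^{−1/2}. □

Call an L-piece *straight* if there is a vector v with |v| ≥ τ^{α−1} such that |X′ − v| ≤ |v|/10 throughout the piece.

*Lemma 5.* There is an integer Q = Q(α) such that, for all large multiples L of Q, the curve X has at least cL straight pieces with probability at least 1 − e^{−cL}.

*Proof.* Use decomposition (3) with L_* = L/Q coarse pieces of duration τ_* = Qτ, choosing ψ with ψ′ = 1 on [1/3, 2/3]. Except with probability e^{−L_*}, we have X° = h + w ∈ 𝓕(L_*, τ_*).

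By local polynomial approximation in Sobolev spaces (Dupont and Scott, 1980), there are vector polynomials P_j of degree less than p on the coarse intervals such that

$$\sum_j\sup|h'-P_j|^2\le C\tau_*^{2\alpha-2}\|h\|_p^2\le CL_*\tau_*^{2\alpha-2}.$$

Here we have summed the squared H^{p−1} seminorms of h′ over disjoint intervals. Hence, on at least half of the coarse intervals, |(X°)′ − P_j| ≤ C₁τ_*^{α−1}, where C₁ ≥ 1.

Condition on X°. On the middle third of such an interval, X′ is within C₁τ_*^{α−1} of the polynomial P_j + κτ_*^{α−1}g_j. Independently for each j, and with probability at least c by Anderson's inequality, this polynomial has modulus at least 20C₁τ_*^{α−1} at the centre.

When that happens, let v be its value of largest modulus on the middle third. If Q is a sufficiently large multiple of 3, Markov's inequality for polynomials keeps it within |v|/20 of v on one fine interval in that third. The corresponding piece is straight. A binomial tail bound completes the proof. □

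From now on ψ satisfies 0 < ψ ≤ 1 on (0, 1) and ψ = 1 on [1/4, 3/4].

*Proposition 2.* There are c₁, η₀ ∈ (0, 1), depending only on μ, with the following property. Fix a smooth scene S, a sufficiently large multiple L of Q, and any m ≥ 1. Put ρ = η₀τ^α/m. Outside a set of μ^{⊗m}-measure at most e^{−c₁mL}, every regular configuration has at least c₁mL pieces such that

(i) each belongs to an outline in 𝓕(L, τ);

(ii) within distance ρ/2 of the midpoint of each lies a disc of radius ρ/10 contained in A∖S or in S∖A;

(iii) these discs are disjoint.

How large L must be depends on μ and S, but not on m.

*Proof.* Let q be a small absolute constant, and choose G with P(|g_j| > G) ≤ q. Decompose each outline as in equation (3), taking κG sup|ψ′| ≤ 1/10.

By lemma 5, except with probability 2^m e^{−cmL/2}, the curves X_i° have altogether J ≥ cmL/2 straight pieces. Condition on these curves and consider only those J pieces.

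For such a piece use coordinates in which v is horizontal. If its coefficient satisfies |g| ≤ G, then |X′ − v| ≤ |v|/5. The piece is then a graph of slope at most 1/4. Its middle half, where ψ = 1, extends horizontally at least τ^α/5 to each side of the midpoint.

Reveal the coefficients in order, outline by outline. Define the *past* of piece j of outline i to be the union of the earlier outlines and X_i((0, jτ)). It is determined by the coefficients already revealed, and is a union of at most m connected sets. Call the piece *forward bad* if one of the following holds:

(a) |g| > G;

(b) |g| ≤ G and its midpoint is within ρ of ∂S;

(c) |g| ≤ G and the piece misses its past, but its midpoint is within ρ of the past.

Take η₀ ≤ min(1/5, κG). The midpoint is a fixed point plus κτ^αg. For small τ, the ρ-neighbourhood of ∂S meets any disc of radius κGτ^α in area at most CρκGτ^α, with C absolute. Event (b) thus has conditional probability at most CGη₀/κ.

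For event (c), condition also on the horizontal component of g. A point within ρ of the midpoint lies above or below the middle half of the graph, at vertical distance at most 2ρ. Changing the vertical component of g by at most 2ρ/(κτ^α) therefore makes the piece pass through that point. Lemma 4 bounds the probability of event (c) by 4η₀/κ.

Choose η₀ so that both bounds are at most q. The probability of at least J/3 forward bad pieces is then at most 2^J(3q)^{J/3}, which is at most e^{−J} for small q. Reversing the order of revelation gives the same bound for *backward bad* pieces. Hence, except with probability 2e^{−J}, at least J/3 pieces are bad in neither direction.

In a regular configuration every piece misses its past and its future. For a piece which is not bad, the open disc of radius ρ about its midpoint z therefore misses ∂S, and meets ∂A only in that piece. The piece divides this disc into a part inside A and a part outside A, whereas 1_S is constant on the disc. One of the two discs of radius ρ/10 centred at z ± (0, ρ/4) consequently satisfies (ii).

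Distinct midpoints of this kind are at least ρ apart, which gives (iii).

We have found c′mL pieces, with c′ > 0. Except with probability 2^m e^{−c′mL/2}, at most c′m/2 outlines lie outside 𝓕(L, τ). Discarding their pieces leaves at least c′mL/2. For large L the exceptional probabilities sum to at most e^{−c₁mL}. □

### 4.3. *Long Threads Have Area*

In this subsection constants may also depend on Ω and d.

*Proposition 3.* Let α > 2 and d > 0. Put L = ⌈M^{p/α}⌉, τ = 2π/L and δ = τ^α ≍ M^{−p}. Outside a set of μ-measure at most e^{−cM}, every regular outline has the following properties.

(i) Each L-piece has length at most C/M.

(ii) If a run of consecutive pieces has length Λ ≥ d, then the interior has area at least cδΛ within distance δ of that run.

*Proof.* Except with probability e^{−M}, we have X = h + w ∈ 𝓕(M, 1/2). If X lies in Ω then sup|h| ≤ C. The interpolation inequality

$$\sup|h'|\le C(\sup|h|)^{1-1/\alpha}\|h\|_p^{1/\alpha}$$

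gives the first of the bounds

$$|X'|\le CM^{1/(2\alpha)},\qquad |X''|\le C\sqrt M. \tag{6}$$

The second holds except with probability e^{−M}, because X is a Gaussian element of C². Since τ ≍ M^{−1−1/(2α)}, property (i) follows.

In equation (3), condition on everything except the vertical components of the g_j. This fixes the first coordinate x of X, which we may assume obeys the bounds (6). Put l_j = ∫_{I_j}|x′| ≤ C/M, and fix a run with Λ₁ = Σ l_j ≥ d/2.

Discard the pieces on which max|x′| ≤ 2C√M τ. Their l_j sum to O(√M τ) = o(1). On each remaining piece, |x′| is everywhere at least half its maximum, so lemma 4 applies with ω = κψ_j.

Call such a piece *forward tight* if the event in lemma 4 occurs with η = 1/32 and with its past as E. Given the earlier coefficients, this has probability at most 1/16. Choose λ ≍ M with all λl_j ≤ 1. Successive conditioning gives

$$E\exp\Big(\lambda\sum_{\rm forward\ tight}l_j\Big)\le\exp(\lambda\Lambda_1/8).$$

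Thus forward tight pieces contribute at most Λ₁/4, except with probability e^{−λΛ₁/8} ≤ e^{−cM}. The same holds backwards. The pieces which are neither discarded nor tight then contribute at least Λ₁/4.

For any of these pieces in a regular outline, the two open lenses between Γ_g and Γ_{g±η} miss the outline. One of them lies in the interior. It is within δ of the piece, and its area is

$$\eta\kappa\int\psi_j|x'|\ge\eta\kappa\,\delta\, l_j/4 .$$

A point belongs to at most two such lenses, since the corresponding piece is the first part of the outline vertically above or below it. Their union therefore has area at least cδΛ₁.

Take a union bound over the at most L² runs and the two coordinates. On any run, one coordinate has variation at least Λ/2. □

## 5. PROOFS OF THE THEOREMS

Put q_Ω = μ(X lies in Ω). It is less than 1, since X(0) is a non-degenerate Gaussian vector.

### 5.1. *Recovery of Area*

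The impure pixels have total area O(ε). Apply lemma 2 to the single set of all pure pixels, with θ = a/(2|Ω|). Against |A△S| > a, both errors are at most exp(−c_a ε^{−2}). Since N + M = o(ε^{−2}), lemma 1 and inequality (5) give

$$\Pi(|A\triangle S|>a\mid Y)\to0 \tag{7}$$

for every α > 1.

### 5.2. *Proof of Theorem 1*

Here M = o(N), so by inequality (5) we may take B = (C₀+1)N in lemma 1. Put D = (C₀+2)N. The configurations with m objects have ν-measure at most π_m q_Ω^m. Those with m > C_ΩN therefore have total measure at most e^{−D}.

For 1 ≤ m ≤ C_ΩN, put b = ⌈b₀{log(2m)}^{1/2}⌉, with b₀ to be chosen. Let L be the largest multiple of Q for which

$$\rho=\eta_0(2\pi/L)^\alpha/m\ge20b\varepsilon .$$

Then

$$L\asymp N(mb)^{-1/\alpha},\qquad \tau^\alpha/\varepsilon\le Cmb. \tag{8}$$

Because α > 1, L tends to infinity uniformly over these m. Proposition 2 therefore applies.

Each of its discs contains a block of b × b pure pixels on which |f_A − f_S| = 1. Take J = ⌈c₁mL⌉ of these blocks. Their union can be specified by three choices:

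(a) the set of pieces, in at most 2^{mL} ways;

(b) for each outline involved, a centre from the cover in lemma 3(b), in at most e^{CmL} ways altogether;

(c) the position of each block, in at most (Cmb)² ways, since it lies within 3τ^α of the corresponding midpoint of the covering curve.

The unions of J disjoint pure blocks that can be specified in this way form a deterministic family 𝒰_m, with

$$\log|\mathcal U_m|\le CmL\log(2mb).$$

Each member has at least c₁mLb² pixels. Choose b₀ = b₀(μ, σ) so large that

$$c_1b^2/8\sigma^2\ge C\log(2mb)+1\quad\text{for all }m\ge1 .$$

Lemma 2 with θ = 1 now gives a test with both errors at most e^{−mL}. It covers all regular configurations of m objects, apart from a set of ν-measure at most π_m e^{−c₁mL}.

By relations (8),

$$c_1mL\ge cN\,m^{1-1/\alpha}\{\log(2m)\}^{-1/(2\alpha)} .$$

There is therefore a K, depending only on μ and σ, such that c₁mL ≥ D for all m > K in our range.

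Reject if any of the tests with K < m ≤ C_ΩN rejects. The type I error is at most C_ΩNe^{−D}, which tends to 0. Lemma 1 gives Π(m > K | Y) → 0, and the assertion about area is limit (7). □

### 5.3. *Proof of Theorem 2*

Here N = o(M). Constants may depend on the window and the centres, but not on r.

Apply proposition 1 to each disc separately, regarding it as a shrunken copy of a fixed disc with the same centre. The resulting outlines are disjoint for small ε. The argument for inequality (5), applied to the product of the k sets, gives

$$-\log Z\le C_2\{N+r^{1/(2\alpha)}M\} \tag{9}$$

with probability tending to 1.

Let 𝒞 be the set of configurations in which some object meets two discs. Call an outline *exceptional* if it lies outside 𝓕(M, 1/N) or fails proposition 3 with d = d₀/(8k+8), where d₀ is the least distance between centres. Configurations containing an exceptional outline have ν-measure at most

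$$2e^{-cM}\sum_m\pi_m\,m\,q_\Omega^{m-1}=O(e^{-cM}).$$

Take r ≤ d₀/(16k), and consider a non-exceptional outline whose domain meets two discs. Its diameter is at least d₀/2. Project onto the direction of a diameter. The discs of radius 2r project onto k intervals of total length at most d₀/4, so the outline crosses a strip of width at least d₀/(4k+4) that avoids them.

By property (i) of proposition 3, this crossing contains a run of whole pieces with diameter at least d. The run is at distance at least r from S. Let Λ be its length.

The set 𝓕(M, 1/N) has a cover by uniform balls of radius 2ε whose log-cardinality is at most

$$CM^{1/(2p)}N^{\alpha/p}=o(M).$$

Choose a covering curve for the outline. Let U consist of the pixels meeting the 3ε-neighbourhood of the corresponding run of that curve.

Then U contains every pixel meeting the δ-neighbourhood of the actual run, and lies in its 7ε-neighbourhood. Hence f_S = 0 on U, and cd/ε ≤ |U| ≤ CΛ/ε. By property (ii), the average of f_A over U is at least

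$$\frac{c\delta\Lambda/\varepsilon^2}{C\Lambda/\varepsilon}=c'\delta/\varepsilon .$$

There are e^{o(M)} possible sets U. Apply lemma 2 with θ = c′δ/ε and n₀ = cd/ε. Since δ²/ε³ ≍ M, the hypotheses of lemma 1 hold for 𝒞 with D = c₂M, where c₂ does not depend on r.

Choose r₀ so small that C₂r₀^{1/(2α)} < c₂/2. Inequality (9) gives Π(𝒞|Y) → 0. By limit (7), with posterior probability tending to 1 every disc meets some object. Thus m ≥ k. (For k = 1, limit (7) alone suffices.) □

### 5.4. *Proof of Theorem 3*

Use proposition 1 with R = ε^{−2/(p+1)}. Then δ/ε² = R, and on 𝓑 we have

$$\varepsilon^{-2}|A\triangle S_r|\le CN+C_S\,rR .$$

In model (2) this quantity replaces Δ. Hence inequality (5) holds with R in place of M.

If α < 3/2 then R = o(N). If α = 3/2 then R = N, and we take r so small that C_S r^{1/3} ≤ 1. In both cases B = (C₀+1)N is admissible. The tests of Section 5.2 use only pixel averages, so the rest of that proof is unchanged. □

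## 6. DISCUSSION

The heuristic of Section 1.2 suggests that K = 1 in theorem 1, so that every smooth scene is eventually reported as a single object. We have not proved this, since our upper and lower estimates have different constants.

Two other questions remain. At α = 2 we have M = N, and Section 5.2 gives the ceiling for sufficiently shrunken scenes, but general scenes are not covered. For α > 2, theorem 2 excludes undercounting of small discs but does not establish that m = k.

Our results concern the exact posterior for continuum outlines. The experiments of Grenander and Miller used at most 64 arcs per outline, a texture pseudolikelihood and a finite run of the sampler. We do not claim that the present mechanism produced the fusions in their figures.

## 7. CONCLUSION

For outline priors of order below 2, an accurate reconstruction of the picture can coexist with an arbitrarily bad count. Changing the prior on the number of objects does not help, because K does not depend on it. Adding splitting moves to a sampler does not help either, because they leave the posterior unchanged. In the pixel model, raising the order of the outline prior above 2 removes the ceiling.

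## REFERENCES

Baddeley, A. J. and van Lieshout, M. N. M. (1993) Stochastic geometry models in high-level vision. In *Statistics and Images*, vol. 1 (eds K. V. Mardia and G. K. Kanji). Abingdon: Carfax.

Birman, M. Sh. and Solomyak, M. Z. (1967) Piecewise-polynomial approximations of functions of the classes W_p^α. *Mat. Sb.*, **73**, 331–355.

Borell, C. (1975) The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, **30**, 207–216.

Cai, D., Campbell, T. and Broderick, T. (2021) Finite mixture models do not reliably learn the number of components. *Proc. Mach. Learn. Res.*, **139**, 1158–1169.

Diaconis, P. and Freedman, D. (1986) On the consistency of Bayes estimates. *Ann. Statist.*, **14**, 1–26.

Dupont, T. and Scott, R. (1980) Polynomial approximation of functions in Sobolev spaces. *Math. Comput.*, **34**, 441–463.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

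Grenander, U., Chow, Y. and Keenan, D. M. (1991) *Hands: a Pattern Theoretic Study of Biological Shapes*. New York: Springer.

Grenander, U. and Miller, M. I. (1994) Representations of knowledge in complex systems (with discussion). *J. R. Statist. Soc.* B, **56**, 549–603.

Gu, K., Pati, D. and Dunson, D. B. (2014) Bayesian multiscale modeling of closed curves in point clouds. *J. Am. Statist. Ass.*, **109**, 1481–1494.

Hobolth, A., Kent, J. T. and Dryden, I. L. (2002) On the relation between edge and vertex modelling in shape analysis. *Scand. J. Statist.*, **29**, 355–374.

Kent, J. T., Dryden, I. L. and Anderson, C. R. (2000) Using circulant symmetry to model featureless objects. *Biometrika*, **87**, 527–544.

Leibler, S., Singh, R. R. P. and Fisher, M. E. (1987) Thermodynamic behavior of two-dimensional vesicles. *Phys. Rev. Lett.*, **59**, 1989–1992.

Li, M. and Ghosal, S. (2017) Bayesian detection of image boundaries. *Ann. Statist.*, **45**, 2190–2217.

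Miller, J. W. and Harrison, M. T. (2014) Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.*, **15**, 3333–3370.

Nobile, A. (1994) Bayesian analysis of finite mixture distributions. *PhD Thesis*. Carnegie Mellon University, Pittsburgh.

Rue, H. and Hurn, M. A. (1999) Bayesian object identification. *Biometrika*, **86**, 649–660.

Syring, N. and Martin, R. (2020) Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. *Ann. Statist.*, **48**, 1498–1513.

van der Vaart, A. W. and van Zanten, J. H. (2007) Bayesian inference with rescaled Gaussian process priors. *Electron. J. Statist.*, **1**, 433–448.

van der Vaart, A. W. and van Zanten, J. H. (2008) Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, **36**, 1435–1463.
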